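# Almost-Linear and Sublinear Algorithms for Competitive Congested Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo, and Wen decide in $O(m^2(n+m)^2)$ time whether $n$ congestion-averse agents can be assigned competitively to $m$ posts. We solve this problem deterministically in $(n^2+m)^{1+o(1)}$ time, which is almost linear in the size of their input. If $m\le n$ and two options of an agent can be compared in constant time, then randomized algorithms with one-sided error solve it in $O(nm^4\log^6 n)$ time and in $n^{3/2+o(1)}m^{1/2}$ time. All three bounds allow ties. For $m\ge3$, every bounded-error algorithm needs $\Omega(n\min\{m,n\})$ time.

## 1 Introduction

In a congested assignment problem, each of $n$ agents goes to one of $m$ posts. An agent cares about his post and about its congestion, that is, the number of agents there, and he dislikes congestion. Bogomolnaia and Moulin (2023) call an assignment *competitive* if nobody prefers another occupied post at its present congestion, or an empty post to himself. Such an assignment may fail to exist. Chen, Guo, and Wen (2023; extended in 2025) decide existence in $O(m^2(n+m)^2)$ time, given a list of the $n$ best options of each agent. They try every number of empty posts and solve a sequence of flow problems for each. We know of no faster algorithm.

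We first give a deterministic algorithm with running time $(n^2+m)^{1+o(1)}$, and $O(n^2+m)$ if there are no ties; see Theorem 1. For $m=\Theta(n)$, this lowers the exponent from four to two. It combines a single ascending auction with a data structure of van den Brand et al. (2024).

For constant $m$, the earlier bound is already linear in the input, so further progress requires leaving most of the input unread. We show that this is possible if $m\le n$ and preferences can be compared in constant time. Independent sampling gives running time $n^{3/2+o(1)}m^{1/2}$; see Theorem 2. Our main result uses adaptively balanced samples to reach
$$O(nm^4\log^6 n),$$
which is nearly linear in the number of agents; see Theorem 3. Both algorithms output only exactly competitive assignments, and they find one with probability at least $1-1/n$ if one exists.

Finally, we prove an $\Omega(n\min\{m,n\})$ lower bound for $m\ge 3$; see Theorem 4. Thus Theorem 1 is optimal up to a subpolynomial factor for $m=\Theta(n)$, and Theorem 3 is optimal up to a polylogarithmic factor for $3\le m\le\log^{O(1)}n$. A gap remains for intermediate $m$.

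**Paper outline.** Section 2 fixes the notation and the input models. Section 3 contains the deterministic algorithm, Section 4 the randomized ones, and Section 5 the lower bound.

## 2 Preliminaries

Write $[z]=\{1,\dots,z\}$. An instance has a set $A$ of $m$ *posts* and a set $V$ of $n$ *agents*. Each agent $v$ has a weak order $\succeq_v$ on the *tuples* $(a,d)\in A\times[n]$, with $(a,d)\succ_v(a,d+1)$. For convenience, tuples with $d>n$ are ranked below all others, by increasing $d$. An *assignment* $\Pi$ gives each agent $v$ a post $\Pi(v)$, and $\Pi(a)$ is the set of agents at $a$.

We consider two ways of accessing the preferences.

- In the *list model*, each agent lists his indifference classes in order, up to and including the class of his $n$-th tuple. Let $L$ be the total number of listed tuples. Chen, Guo, and Wen assume lists of length exactly $n$, so that $L=n^2$. In general, $n^2\le L\le n(n+m)$.
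- In the *comparison model*, we can ask in constant time how an agent compares two tuples, for example by looking up their ranks in a table.

**Definition 1 (Prices, demands, and competitive assignments).** A *price vector* is a vector $p\in\mathbb Z_{\ge1}^A$. The *demand* of agent $v$ is
$$D_v(p)=\{a\in A\mid (a,p_a)\succeq_v(b,p_b)\text{ for all }b\in A\}.$$
An assignment $\Pi$ is *competitive* (CP) if $\Pi(v)\in D_v(p)$ for all $v$, where $p_a=\max(|\Pi(a)|,1)$.

**Example 1.** Let two agents have the list $(a,1)\succ(a,2)\succ(b,1)$, and let a third have $(a,1)\succ(b,1)\succ(a,2)$. At $p_a=2$ and $p_b=1$, the first two demand $a$ and the third demands $b$. Assigning them accordingly is CP.

A *yes-instance* is one with a CP assignment. When analyzing a yes-instance, we fix such an assignment $\Pi^*$ and its price vector $p^*$. Note that
$$n\le\sum_a p^*_a\le n+m-1.\tag{1}$$
For $p\le p^*$, let $\operatorname{gap}(p)=\sum_a(p^*_a-p_a)$. A tuple $(a,d)$ is *valid* at $p$ if $d\ge p_a$.

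**Observation 1.** *If $\sum_a(p_a-1)\le n-1$, then the list of every agent $v$ contains a valid tuple. The valid tuples of the first class containing one are exactly the tuples $(a,p_a)$ with $a\in D_v(p)$. In particular, a CP assignment gives every agent a listed tuple.*

*Proof.* At most $n-1$ tuples are invalid, and the best valid tuple of post $a$ is $(a,p_a)$. The last statement follows from (1). ∎

## 3 A Deterministic Algorithm for Competitive Assignments

We raise a lower bound on $p^*$ until it equals $p^*$, and only then determine the empty posts. Algorithm 1 summarizes the approach. It accepts an arbitrary starting vector, because Section 4 will supply better ones.

> **Algorithm 1: Finding a CP assignment**
>
> **Input:** An instance, a price vector $p$, and a budget $\Delta$.
>
> 1. Set $p\gets\mathrm{Ascend}(V,\mathrm{id},p,\Delta)$ using Algorithm 2, where $\mathrm{id}(d)=d$. If this fails, return *no*.
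> 2. Return the assignment found by Construction 1 for $p$, or *no* if there is none.

Subsection 3.1 treats the second step, Subsections 3.2 and 3.3 treat the first, and Subsection 3.4 combines them.

### 3.1 Reducing to Feasible Prices

**Definition 2 (Feasible prices).** Let $W\subseteq V$ and $c\colon\mathbb Z_{\ge1}\to\mathbb Z_{\ge1}$. A price vector $p$ is *$(W,c)$-feasible* if each $v\in W$ can be placed in $D_v(p)$ so that each post $a$ receives at most $c(p_a)$ agents.

The following lemma adapts the uniqueness argument of Bogomolnaia and Moulin (2023, Proposition 3).

**Lemma 1.** *In a yes-instance, let $p$ be $(W,c)$-feasible and let $U=\{a\mid p_a<p_a^*\}$. Then*
$$\sum_{a\in U}|\Pi^*(a)\cap W|\le\sum_{a\in U}c(p_a).$$
*In particular, $p^*$ is the least $(V,\mathrm{id})$-feasible vector.*

*Proof.* If $\Pi^*(v)=a\in U$ and $b\notin U$, then
$$(a,p_a)\succ_v(a,p^*_a)\succeq_v(b,p^*_b)\succeq_v(b,p_b).$$
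Hence $D_v(p)\subseteq U$, which proves the inequality.

Each $a\in U$ has $p_a^*\ge2$, so $|\Pi^*(a)|=p^*_a>p_a$. For $(V,\mathrm{id})$, the inequality therefore forces $U=\emptyset$. Finally, $\Pi^*$ witnesses that $p^*$ is feasible. ∎

**Construction 1 (Final test).** Given a $(V,\mathrm{id})$-feasible vector $p$, add $\sum_ap_a-n$ dummy agents who demand exactly the posts of price one. Look for a placement of all agents within their demands that puts at most $p_a$ agents at each post $a$. If there is one, remove the dummies and output the result. ⋄

After merging the dummies into one vertex, this is a single maximum flow problem with $O(m+\sum_v|D_v(p)|)$ arcs. With polynomially bounded integer capacities, a maximum flow on $k$ arcs can be computed deterministically in $k^{1+o(1)}$ time (van den Brand et al. 2023).

**Lemma 2.** *Every output of Construction 1 is CP. If $p=p^*$, there is an output.*

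*Proof.* The total capacity equals the number of agents, dummies included, so all posts are full. Dummies occupy only posts of price one. Thus $\max(|\Pi(a)|,1)=p_a$ for the output $\Pi$, and $\Pi$ is CP. If $p=p^*$, extend $\Pi^*$ by putting one dummy at each empty post. ∎

### 3.2 Raising Prices Along Tight Sets

Consider a bipartite graph with left side $X$, right side $Y$, neighborhoods $N(x)$, and positive integer capacities $\kappa(b)$ for $b\in Y$. A *placement* is a map $M$ with $M(x)\in N(x)$ for all $x\in X$ and $|M^{-1}(b)|\le\kappa(b)$ for all $b\in Y$. A vertex $b$ is *full* if equality holds. Our graphs will always admit a placement.

**Definition 3 (Tight sets).** For $S\subseteq Y$, let $X(S)=\{x\in X\mid N(x)\subseteq S\}$ and $\kappa(S)=\sum_{b\in S}\kappa(b)$. The set $S$ is *tight* if $|X(S)|=\kappa(S)$.

Given $M$, say that $b$ *leads to* $b'$ if some $x$ has $M(x)=b$ and $b'\in N(x)$.

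**Observation 2.** *Let $\emptyset\ne N\subseteq Y$, and let $S$ be the closure of $N$ under this relation. If $S$ has a non-full vertex, then the graph with an additional left vertex adjacent to $N$ admits a placement. Otherwise it does not, and $S$ is the smallest tight set containing $N$.*

*Proof.* In the first case, shift left vertices along a path to the non-full vertex. For the second case, note that $X(T)\subseteq M^{-1}(T)$ for every $T\subseteq Y$. Hence $T$ is tight exactly if it is closed and all its vertices are full. A tight set has no room for another vertex whose neighbors all lie in it. ∎

Starting from the empty graph, we use two operations.

- $\mathrm{Add}(k)$ creates an isolated right vertex of capacity $k$.
- $\mathrm{Insert}(N)$ *accepts* and creates a left vertex with neighborhood $N$, provided that the resulting graph admits a placement. Otherwise it *rejects*, returns the smallest tight set $S\supseteq N$ together with $X(S)$, and deletes $S\cup X(S)$.

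Algorithm 2 is an ascending auction in the style of Demange, Gale, and Sotomayor (1986). Tight sets take the role of the Hall violators of Gan, Suksompong, and Voudouris (2019) and the obstructions of Chen, Guo, and Wen.

> **Algorithm 2: $\mathrm{Ascend}(W,c,p,\Delta)$**
>
> 1. Represent each post $a$ by a right vertex of capacity $c(p_a)$. Set $Q\gets W$.
> 2. While $Q\neq\emptyset$, pick $v\in Q$ and call $\mathrm{Insert}(D_v(p))$.
>    - If it accepts, remove $v$ from $Q$.
>    - If it returns $S$, put the agents of $X(S)$ back into $Q$ and increase $p_a$ by one for all $a\in S$. Fail if the total increase so far exceeds $\Delta$. Otherwise, represent each $a\in S$ by a new right vertex of capacity $c(p_a)$.
> 3. Return $p$.

The next lemma shows that the auction never passes a feasible vector.

**Lemma 3.** *Every vector returned by Algorithm 2 is $(W,c)$-feasible. If $q$ is $(W,c)$-feasible and the input satisfies $p\le q$ and $\sum_a(q_a-p_a)\le\Delta$, then the algorithm returns a vector that is at most $q$.*

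*Proof.* When the prices in $S$ rise, a demand $D\not\subseteq S$ becomes $D\setminus S$. Hence the left vertices are always the agents of $W\setminus Q$, with their current demands as neighborhoods. This proves the first statement.

Every rejection raises a price, so the algorithm terminates. It remains to show that a rejection of $v$ with set $S$ preserves $p\le q$. Suppose that $T=\{a\in S\mid p_a=q_a\}$ is nonempty before the increase.

The set $X(S)\cup\{v\}$ has $\kappa(S)+1$ agents. At most $\kappa(S\setminus T)$ of them have their demand inside $S\setminus T$. Indeed, $|X(S\setminus T)|\le\kappa(S\setminus T)$, and the minimality of $S$ makes this strict if $D_v(p)\subseteq S\setminus T$. So more than $\kappa(T)$ of these agents demand a post in $T$.

For each such agent, that post has the same price at $q$. The posts of $S\setminus T$ are more expensive at $q$, and the posts outside $S$ were already strictly worse at $p$. Thus his demand at $q$ lies inside $T$. The capacity of $T$ at $q$ is still $\kappa(T)$, contradicting the feasibility of $q$. ∎

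**Lemma 4.** *Algorithm 2 calls Add at most $m+\Delta$ times and Insert at most $|W|(\Delta+1)$ times. The sets passed to Insert have total size at most $|W|(m+\Delta)$. In the comparison model, they can be computed in $O(|W|(m+\Delta)\log 2m)$ time. In the list model, with input $p=\mathbf 1$ and $\Delta=n-1$, they have total size at most $L$ and can be computed in $O(L)$ time.*

*Proof.* An agent is inserted again only after every post of his previous demand has become more expensive. Thus he uses each right vertex in at most one call, which gives the counts.

In the comparison model, keep each agent's $m$ current tuples in a balanced search tree, and update the trees after each price increase. In the list model, Observation 1 applies throughout. Each call for an agent uses a later class than his previous call, so one scan of each list suffices. ∎

### 3.3 Finding Tight Sets

We begin with two elementary implementations of Add and Insert.

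**Lemma 5.** *If at most $m$ right vertices exist at any time, both operations can be implemented in $O(m^2)$ amortized time while maintaining a placement. If all sets $N$ are singletons, $O(1)$ amortized time suffices.*

*Proof.* For each pair $(b,b')$, keep a doubly linked list of the vertices $x$ with $M(x)=b$ and $b'\in N(x)$. The search in Observation 2 then takes $O(m^2)$ time. A path shifts at most $m$ vertices, each at cost $O(m)$. Deletions are charged to the corresponding insertions. For singletons, it suffices to store the set $M^{-1}(b)$ and its size for each $b$. ∎

For large $m$, we avoid maintaining a placement and read tight sets off dual variables. We follow the dual interior point method that van den Brand et al. (2024) use for decremental flows and strongly connected components.

We need their data structure (Definition 5.2 and Theorem 5.4 there; see Li 2026, Definition 7 and Theorem 8, for the rescaled form). For a vertex set $C$, let $\partial C$ be the set of edges with exactly one end in $C$. Weights and gradients of sets are sums.

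**Fact 1 (Dynamic min-ratio cuts).** *Consider an undirected graph with $O(K)$ vertices and edges, edge weights $w_e$ between $K^{-O(1)}$ and $K^{O(1)}$, vertex gradients $g$ summing to zero, vertex potentials $y$, and a threshold $\varepsilon>0$. For some $1\le\alpha\le K^{o(1)}$, a deterministic data structure supports the following in amortized $K^{o(1)}$ time: inserting or deleting an edge, moving gradient from one vertex to another, querying a potential, and toggling.*

*After each update, it provides numbers $\gamma\le0$ and $u$ such that some implicit set $C$ satisfies*
$$g(C)=\gamma,\qquad w(\partial C)\le u,\qquad \frac{\gamma}{u}\le\frac1\alpha\min_{C'}\frac{g(C')}{w(\partial C')}.$$
*Toggling by $\theta\in(0,1/u]$ adds $\theta$ to the potentials in $C$ and reports a set of edges. This set includes every edge whose potential difference has changed by at least $\varepsilon/w_e$ since it was inserted or last reported. In total, $t$ toggles report at most $K^{o(1)}t/\varepsilon$ edges.*

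Let $K\ge32$ be a known upper bound on the sum of all capacities passed to Add and all sizes $|N|$ passed to Insert.

**Construction 2 (Dual variables).** Direct all edges from $X$ to $Y$. Add a root $r$ with an arc $(r,b)$ for each $b\in Y$. An arc $e=(x,b)$, where $x\in X\cup\{r\}$, has *slack* $\sigma_e=y(b)-y(x)$. Let $\eta=K^{-4}$ and $\varepsilon=1/(20\alpha)$, and define
$$\Lambda=\sum_{b\in Y}(\kappa(b)+\eta)(y(b)-y(r))-\sum_{x\in X}(y(x)-y(r)),$$
$$\Phi=\Lambda+\sum_e\varphi(\sigma_e),\qquad\varphi(\sigma)=\frac1\sigma+\ln\frac{K^7}{\sigma}.$$
Write $\psi(\sigma)=-\varphi'(\sigma)=\sigma^{-1}+\sigma^{-2}$.

When an arc is created or *refreshed*, record its slack $s_e$ and (re)insert it into the structure of Fact 1, with a weight $w_e\in[\psi(s_e),(1+\varepsilon)\psi(s_e)]$. Maintain the gradients
$$g(b)=\kappa(b)+\eta-\sum_{e\text{ into }b}w_e,\qquad g(x)=-1+\sum_{e\text{ out of }x}w_e\quad(x\in X),$$
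and let $g(r)$ make their sum zero.

Call an arc *short* if its slack is at most $K^2$. The operations work as follows.

- Add gives the new vertex potential $y(r)+1$.
- $\mathrm{Insert}(N)$ accepts if $(r,b)$ is short for some $b\in N$. The new vertex gets potential $\min_{b\in N}y(b)-1$.
- Otherwise, $\mathrm{Insert}(N)$ rejects. It computes $S$ by starting from $N$ and adding $N(x)$ whenever some $x\in X$ has a short arc into the current set.

After each operation, repeat the following *step* while $\gamma/u\le-1/(2\alpha)$: toggle by some $\theta$ with $\varepsilon/2\le\theta u\le\varepsilon$, and refresh all reported arcs. ⋄

We allocate all vertices in advance. An unused or deleted vertex has gradient zero and is attached to $r$ by a placeholder edge of weight one, which does not enter $\Phi$. Initial potentials are set by storing an offset for each vertex. The tolerances in $w_e$ and $\theta$ allow us to round both to $O(\log K)$ bits.

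The next two lemmas are proved together, by induction over the operations.

**Lemma 6.** *As long as all answers have been correct, we have $\Lambda\le K^2$, all slacks lie in $[K^{-2},2K^6]$, and $O(\varepsilon^{-2}K\log K)$ steps have been made.*

*Proof.* For every placement $M$,
$$\Lambda=\sum_{x\in X}\sigma_{(x,M(x))}+\sum_{b\in Y}\big(\kappa(b)+\eta-|M^{-1}(b)|\big)\sigma_{(r,b)}.\tag{2}$$
We maintain the invariant that $\Phi\le K^2$ and all slacks lie in $(0,K^7]$. Under it, all terms of (2) are nonnegative and $\varphi(\sigma_e)\ge1/\sigma_e$. Hence $\Lambda\le K^2$, $\sigma_e\ge K^{-2}$, and $\sigma_{(r,b)}\le K^6$. Moreover,
$$\sigma_{(x,b)}\le\sigma_{(r,b)}+\sigma_{(x,M(x))}\le2K^6.$$

*Operations.* New arcs have slack in $[1,K^6+1]$, so each contributes at most $1+7\ln K$ to $\Phi$. A new right vertex increases $\Lambda$ by $\kappa(b)+\eta$, and a new left vertex increases it by at most one. Deleting $S\cup X(S)$ only removes nonnegative terms from $\Phi$, by (2) and $M^{-1}(S)=X(S)$. Thus all operations together increase $\Phi$, initially zero, by at most $K(3+7\ln K)\le K^2$.

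*Steps.* Before a step, $|\sigma_e-s_e|\le\varepsilon/w_e$ for every arc. The step changes only the slacks in $\partial C$, each by $\theta\le\varepsilon/w_e$. Since $w_e\ge1/s_e$, every value $\xi$ between the old and the new slack satisfies $|\xi-s_e|\le2\varepsilon s_e$. So slacks remain positive and at most double.

As $\varepsilon\le1/20$, we also have $\psi(\xi)/\psi(s_e)\in[1-4\varepsilon,1+5\varepsilon]$, and hence $|\psi(\xi)-w_e|\le5\varepsilon w_e$. By the definition of $g$, the step changes $\Lambda-\sum_ew_e\sigma_e$ by $\theta\gamma$. By the mean value theorem, it changes $\Phi$ by at most
$$\theta\gamma+5\varepsilon\theta u\le-5\varepsilon\theta u\le-\tfrac52\varepsilon^2.$$
The invariant is thus preserved. Since $\Phi\ge0$, the bound on the number of steps follows. ∎

**Lemma 7.** *Construction 2 answers all operations correctly, in $K^{1+o(1)}$ total time.*

*Proof.* Two properties hold before each operation.

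(a) *For every placement $M$, the arcs $(x,M(x))$ are short, and so is $(r,b)$ for every non-full $b$.* This follows from (2) and $\Lambda\le K^2$.

(b) *If $T$ is tight, no arc entering $T$ from outside $X(T)$ is short.* For nonempty $T$, these arcs form $\partial C'$, where $C'=T\cup X(T)$. Tightness gives $g(C')=\eta|T|-w(\partial C')$. Since the steps have stopped, $g(C')>-w(\partial C')/2$. Hence $w(\partial C')\le2K^{-3}$, and each of these arcs has
$$\sigma_e\ge s_e/2\ge1/(2w_e)\ge K^3/4>K^2.$$

Suppose that $\mathrm{Insert}(N)$ accepts. By (b), some vertex of $N$ lies in no tight set. By Observation 2, the answer is correct.

Suppose that it rejects. A placement including the new vertex would give a placement of the old graph with a non-full vertex in $N$, contradicting (a). So the rejection is correct, and a smallest tight set $T\supseteq N$ exists. By (b), the computed set $S$ lies inside $T$. By (a), it contains the closure from Observation 2, which is $T$. Thus $S=T$.

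A rejection inspects only arcs incident to $S$, and these are then deleted. Lemma 6 and Fact 1 bound the numbers of steps and refreshes by $K^{1+o(1)}$. Each requires $O(1)$ operations of the data structure. ∎

### 3.4 Correctness of Algorithm 1

**Lemma 8.** *Algorithm 1 outputs only CP assignments. On a yes-instance with $p\le p^*$ and $\operatorname{gap}(p)\le\Delta$, it outputs one.*

*Proof.* In the latter case, Lemma 3 yields a $(V,\mathrm{id})$-feasible vector that is at most $p^*$. By Lemma 1, it equals $p^*$. Both statements now follow from Lemma 2. ∎

**Theorem 1.** *In the list model, one can deterministically find a CP assignment, or decide that none exists, in $(L+m)^{1+o(1)}$ time. For lists of length $n$, this is $(n^2+m)^{1+o(1)}$. If the lists have no ties, $O(n^2+m)$ time suffices.*

*Proof.* Run Algorithm 1 with $p=\mathbf 1$ and $\Delta=n-1$. It is correct by (1) and Lemma 8. The capacities passed to Add sum to at most $m+n^2$. By Lemma 4, we may apply Lemma 7 with $K=O(L+m)$. The final flow problem has $O(L+m)$ arcs.

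Without ties, all demands are singletons. We then use Lemma 5, and the final test only has to count the agents at each post. ∎

## 4 Sublinear Algorithms for Competitive Assignments

In this section, we work in the comparison model with $m\le n$. We may assume $n\ge3$, and we set $\lambda=\lceil10\ln n\rceil$.

Both algorithms use samples of the agents to compute a vector $p\le p^*$ with a small gap, and then call Algorithm 1. If a subroutine fails, or a size or time bound from the analysis is exceeded, we stop and answer *no*. By Lemma 8, any assignment that is output is CP. We therefore need to analyze only yes-instances.

### 4.1 Estimating Prices from Independent Samples

Learning prices from a sample is familiar from online allocation (Devanur and Hayes 2009). Here we inflate the capacities slightly, so that the learned prices are a lower bound.

**Theorem 2.** *In the comparison model with $m\le n$, there is a randomized algorithm with running time $n^{3/2+o(1)}m^{1/2}$ that outputs only CP assignments and, on a yes-instance, outputs one with probability at least $1-1/n$.*

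*Proof.* We use Lemmas 4 and 7 throughout. If $m\lambda>n$, run Algorithm 1 with $p=\mathbf 1$ and $\Delta=n-1$. This takes $n^{2+o(1)}$ time, which is within the bound.

Otherwise, let $J$ be maximal with $4^Jm\lambda\le n$, and start with $p=\mathbf 1$. For $j=0,\dots,J$, set
$$\delta=2^{-j},\qquad\rho=\frac{m\lambda}{\delta^2n},\qquad c(d)=\big\lfloor(1+\delta)\rho d+2\lambda/\delta\big\rfloor.$$
Put each agent into $W$ independently with probability $\rho$, and set $p\gets\mathrm{Ascend}(W,c,p,10\delta n)$. After the last iteration, run Algorithm 1 from $p$ with budget $5n/2^J$.

By Chernoff's bounds, each of the inequalities
$$(1-\delta)\rho|\Pi^*(a)|-\lambda/\delta\le|\Pi^*(a)\cap W|\le(1+\delta)\rho|\Pi^*(a)|+2\lambda/\delta$$
fails with probability at most $e^{-\lambda}$. With probability at least $1-1/n$, they hold for all $a$ and $j$. Assume this.

We claim that iteration $j$ ends with $p\le p^*$ and $\operatorname{gap}(p)\le5\delta n$. By induction, or by (1) if $j=0$, it starts with $p\le p^*$ and $\operatorname{gap}(p)\le10\delta n$. The upper inequalities make $p^*$ feasible for $(W,c)$. By Lemma 3, the new vector $p$ is feasible and at most $p^*$. Lemma 1 and the lower inequalities give
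$$\sum_{a\in U}\big((1-\delta)\rho p^*_a-\lambda/\delta\big)\le\sum_{a\in U}\big((1+\delta)\rho p_a+2\lambda/\delta\big).$$
Since $\sum_{a\in U}p_a\le\sum_{a\in U}p^*_a\le n$, we obtain
$$\rho\operatorname{gap}(p)\le2\delta\rho n+3m\lambda/\delta=5\delta\rho n.$$
This proves the claim, and Lemma 8 gives correctness.

In iteration $j$, both $|W|$ and all capacities are at most $4\rho n$, and $m\le\delta n$. So we may take $K=O(\rho n\cdot\delta n)=O(2^jnm\lambda)$. These values sum to $O(n\sqrt{nm\lambda})$. The final call has budget $O(\sqrt{nm\lambda})$, so its value of $K$ and its flow network obey the same bound. ∎

### 4.2 Replacing Prices by Cutoffs

To do better, we need to learn from samples that push some prices too high. The first step is to extend the choices of the sampled agents to all agents, by a rule with a short description. We use admission cutoffs, as in Azevedo and Leshno (2016), and subdivide each price unit, as in the auction of Bertsekas (1988).

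**Construction 3 (Cutoffs).** Identify $V$ with $\{0,\dots,n-1\}$, and let $h=m+1$. A *cutoff vector* is an integer vector $x$ with $nh\le x_a<n^4$ for all $a\in A$. Its prices are $\pi_a(x)=\lfloor x_a/(nh)\rfloor$.

At post $a$, agent $v$ faces the *level* $\ell=\lfloor(x_a+v)/n\rfloor$ and the tuple $(a,\lfloor\ell/h\rfloor)$. He chooses the post $f^x(v)$ with the best tuple. Ties go to the smaller value of $\ell\bmod h$, and remaining ties follow a fixed order of the posts. ⋄

Increasing $x_a$ by one changes the level of exactly one agent at $a$, and makes $a$ worse for him. Hence $a$ loses at most one agent, and no other post loses any.

The next lemma shows that the overpriced posts lie in a set that attracts nobody from outside.

**Lemma 9.** *For every cutoff vector $x$, there is a set $O(x)\subseteq A$ such that:*

1. *if $\pi_a(x)>p_a^*$, then $a\in O(x)$;*
2. *if $a\in O(x)$, then $x_a>nhp^*_a$;*
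3. *if $f^x(v)\in O(x)$, then $\Pi^*(v)\in O(x)$.*

*Proof.* Let $y_a=\lfloor x_a/n\rfloor-hp_a^*$. Since $h>m$, some $k\in[h]$ satisfies $y_a\ne k-1$ for all $a$. Take the least such $k$, and put $O(x)=\{a\mid y_a\ge k\}$. The first two statements follow from $1\le k\le h$.

Let $\Pi^*(v)=a\notin O(x)$ and $b\in O(x)$. Then $y_a\le k-2$. So $v$ faces a level of at most $hp_a^*+k-1$ at $a$, and at least $hp_b^*+k$ at $b$. His tuples $(a,d)$ and $(b,d')$ therefore satisfy
$$(a,d)\succeq_v(a,p_a^*)\succeq_v(b,p_b^*)\succeq_v(b,d').$$
If he is indifferent between them, then $d=p_a^*$ and $d'=p_b^*$. In that case, the remainder modulo $h$ is below $k$ at $a$ and at least $k$ at $b$. Either way, he does not choose $b$. ∎

### 4.3 Drawing Balanced Samples

For a sample $W$ in which each agent has weight $w$, and a set $S\subseteq V$, write
$$\operatorname{err}(S)=w|S\cap W|-|S|.$$
We need samples that count every fixed set nearly as well as an independent sample does, and count certain known sets much better.

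We repeatedly halve $V$ by the self-balancing walk of Alweiss, Liu, and Sawhney (2021). The repeated halving and the analysis of the walk follow Dwivedi and Mackey (2021). Giving each agent a private coordinate is an idea of Harshaw et al. (2024).

**Lemma 10.** *Given at most $R$ maps $f_j\colon V\to A$ and a power of two $w\le n$, a randomized procedure with running time $O(nR\log n)$ either fails, with probability at most $2n^{-8}$, or returns a sample $W$. Fix $S\subseteq V$, $z\ge1$, and $\nu\ge8\lambda wz$, and suppose that*

1. *$|S|\le\nu$, or*
2. *$S=f_j^{-1}(O)$ for some $j$ and some $O\subseteq A$ with $wR|O|\le\nu$.*

*Then the probability of returning a sample with $|\operatorname{err}(S)|>\sqrt{32\lambda w\nu z}$ is at most $2e^{-z}$.*

*Proof.* Give agent $v$ a vector $u_v$ with entry $1$ in a private coordinate $v$, entry $R^{-1/2}$ in coordinate $(j,f_j(v))$ for each $j$, and zeros elsewhere. Then $\|u_v\|^2\le2$.

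To *halve* a set, start with $s=0$ and process its agents in turn. At agent $v$, fail if $|\langle s,u_v\rangle|>4\lambda$. Otherwise, draw $\xi_v\in\{-1,1\}$ with mean $-\langle s,u_v\rangle/(4\lambda)$, and add $\xi_vu_v$ to $s$. Keep the agents with $\xi_v=1$.

Starting from $W_0=V$, perform $k=\log_2w$ halvings to get $W_1,\dots,W_k=W$. With an integer counter for each pair $(j,a)$, processing an agent takes $O(R)$ time.

Below, $\mathbb E'$ denotes expectation in which runs that have already failed contribute zero.

*One halving.* We claim that, at every point and for every fixed vector $\theta$,
$$\mathbb E'e^{\langle\theta,s\rangle}\le e^{2\lambda\|\theta\|^2}.\tag{3}$$
This holds for $s=0$. Consider the next agent $v$, and put $\beta=\langle\theta,u_v\rangle$ and $\theta'=\theta-\beta u_v/(4\lambda)$. By Hoeffding's lemma, the new left side is at most $e^{\beta^2/2}\,\mathbb E'e^{\langle\theta',s\rangle}$, where $s$ is the old vector. Since $\|\theta'\|^2\le\|\theta\|^2-\beta^2/(4\lambda)$, the claim follows by induction.

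Taking $\theta=\pm u_v/2$ in (3) shows that failure at $v$ has probability at most $2e^{-\lambda}$. At most $n^2$ agents are processed in total, which gives the failure bound.

*All halvings.* We show that, for $|\tau|\le1/(8\lambda w)$,
$$\mathbb E'e^{\tau\operatorname{err}(S)}\le e^{8\lambda w\tau^2\nu}.\tag{4}$$
Let $B_i=2^i|S\cap W_i|$. Then $B_{i+1}-B_i=2^i\sum_{v\in S\cap W_i}\xi_v$ and $\operatorname{err}(S)=B_k-B_0$.

In case 1, apply (3) to the private coordinates of $S\cap W_i$. For every real $t$, this gives
$$\mathbb E'\big[e^{tB_{i+1}}\mid W_i\big]\le e^{(t+2\lambda2^it^2)B_i}.$$
Define $\tau_k=\tau$ and $\tau_i=\tau_{i+1}+2\lambda2^i\tau_{i+1}^2$. Downward induction gives
$$\tau\le\tau_i\le\tau+8\lambda\tau^2(w-2^i)\le\tau+|\tau|.$$
Hence $\mathbb E'e^{\tau B_k}\le e^{\tau_0|S|}$, which implies (4).

In case 2, apply (3) with entries $\tau2^i\sqrt R$ in the coordinates $(j,a)$ for $a\in O$. This gives
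$$\mathbb E'\big[e^{\tau(B_{i+1}-B_i)}\mid W_i\big]\le e^{2\lambda\tau^24^iR|O|}.$$
Multiplying over $i$ and using $\sum_{i<k}4^i\le w^2$ proves (4).

Finally, apply Markov's inequality to (4) with $\tau=\pm\sqrt{z/(8\lambda w\nu)}$. ∎

### 4.4 Estimating Prices from Balanced Samples

Suppose that a sample overprices a set $O$ of posts. The choices at the resulting cutoffs then carry information on which agents belong to $O$ under $\Pi^*$. We cannot identify $O$, but we can balance all later samples on these choices, so that they count these agents more accurately. Each mistake thus improves one direction in an $m$-dimensional space, which limits the number of mistakes.

Set $R=4m\lambda$ and $\Gamma=2^{14}\lambda^2Rm$.

> **Algorithm 3: Finding a CP assignment with balanced samples**
>
> 1. Set $p\gets\mathbf 1$ and $\Delta\gets n$.
> 2. While $\Delta\ge\Gamma$, perform a *phase*:
>    - (a) Let $w$ be the largest power of two with $w\le\Delta/\Gamma$. Set $\mu=512\lambda^2Rw$. Let $f_0\colon V\to A$ be a constant map.
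>    - (b) For $t=1,\dots,R$, perform a *round*:
>      - Draw $W$ by Lemma 10, using $w$ and $f_0,\dots,f_{t-1}$.
>      - Set $x\gets nh\cdot p$.
>      - While $\sum_a\pi_a(x)<n$ and some post $a$ satisfies $w\,|\{v\in W\mid f^x(v)=a\}|>\pi_a(x)+\mu+w$, increase $x_a$ by one.
>      - Set $x^t\gets x$, and compute $f_t=f^x$ on all of $V$.
>    - (c) For each $a$, let $p_a$ be the $(R/2)$-th smallest of $\pi_a(x^1),\dots,\pi_a(x^R)$. Set $\Delta\gets\lfloor\Delta/2\rfloor$.
> 3. Run Algorithm 1 with $p$ and $\Delta$.

No price in a round exceeds $n$, so $x_a<nh(n+1)\le n^4$, and $x$ is a cutoff vector. If any phase takes place, then $\Gamma\le n$. In particular, $R<n$, $\mu\le n$, and there are at most $R\log_2n\le n$ rounds in total.

Call round $t$ *bad* if $O(x^t)\ne\emptyset$, and *good* otherwise. We bound the number of bad rounds by a determinant argument of the kind used for linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011).

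**Lemma 11.** *Suppose that a phase starts with $p\le p^*$. With probability at least $1-6Rn^{-6}$, no sampling fails, every sample has $|\operatorname{err}(V)|\le\mu$, and at most $R/4$ rounds are bad.*

*Proof.* For a cutoff vector $x$ with $O(x)\ne\emptyset$, define
$$Z(x)=\{v\mid\Pi^*(v)\in O(x)\},\qquad F(x)=\{v\mid f^x(v)\in O(x)\},$$
$$\nu(x)=\mu|O(x)|+|Z(x)\setminus F(x)|.$$
By Lemma 9, $F(x)\subseteq Z(x)$. For a bad round $j$, write $O_j,Z_j,F_j,\nu_j$ for these objects at $x^j$.

*Properties of the sample.* Condition on everything before round $t$. We require the following of its sample.

- (i) $|\operatorname{err}(V)|\le\mu$.
- (ii) $\operatorname{err}(Z_j)^2\le128\lambda^2w\nu_j$ for every earlier bad round $j$.
- (iii) $|\operatorname{err}(Z(x)\setminus F(x))|\le\nu(x)/4$ for every cutoff vector $x$ with $O(x)\ne\emptyset$.

For (i), use case 2 of Lemma 10 with $f_0$, its one-element image, $\nu=\mu$, and $z=\lambda$. For (ii), take $\nu=\nu_j$ and $z=\lambda$, and apply case 2 to $F_j$ and case 1 to $Z_j\setminus F_j$. For (iii), apply case 1 with $\nu=\nu(x)$ and $z=m\lambda$. Here $\nu(x)\ge\mu\ge512\lambda wz$, so the deviation in Lemma 10 is at most $\nu(x)/4$.

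There are at most $n^{4m}$ cutoff vectors. The probability that the sampling fails or violates a requirement is therefore at most
$$2n^{-8}+4Rn^{-10}+2n^{4m}e^{-m\lambda}\le6n^{-6}.$$
Assume from now on that (i)–(iii) hold in every round of the phase.

*A bad round has a large error.* Once a cutoff $x_a$ has been increased, the inequality
$$w\,|\{v\in W\mid f^x(v)=a\}|\ge\pi_a(x)+\mu$$
holds for the rest of the round. Indeed, all quantities are integers, and an increase of $x_a$ removes at most one agent from $a$ and raises $\pi_a$ by at most one. Increases at other posts remove nobody from $a$.

Let round $t$ be bad. By Lemma 9 and $p\le p^*$, each $a\in O_t$ has had its cutoff increased, and $\pi_a(x^t)\ge p_a^*\ge|\Pi^*(a)|$. Summing over $O_t$ gives $w|F_t\cap W|\ge|Z_t|+\mu|O_t|$. Together with (iii), we obtain
$$\operatorname{err}(Z_t)\ge\mu|O_t|+w\,|(Z_t\setminus F_t)\cap W|\ge\tfrac34\nu_t.\tag{5}$$

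*Counting bad rounds.* Let $o_j\in\{0,1\}^A$ be the indicator vector of $O_j$, and define
$$Q_t=n^{-5}I+\sum_{j<t,\ j\text{ bad}}\frac{o_jo_j^\top}{\nu_j}.$$
For the sample of round $t$, define $e\in\mathbb R^A$ by $e_a=\operatorname{err}(\Pi^*(a))$. Then $o_j^\top e=\operatorname{err}(Z_j)$ and $|e_a|\le n^2$. By (ii),
$$e^\top Q_te\le1+128\lambda^2w(R-1)\le\mu/4.$$
If round $t$ is bad, then (5) and the Cauchy–Schwarz inequality give
$$\frac{\nu_t^2}{4}\le(o_t^\top e)^2\le\frac\mu4\,o_t^\top Q_t^{-1}o_t.$$
Since $\nu_t\ge\mu$, it follows that
$$\det Q_{t+1}=\det Q_t\cdot\Big(1+\frac{o_t^\top Q_t^{-1}o_t}{\nu_t}\Big)\ge2\det Q_t.$$

Each added matrix has norm $|O_j|/\nu_j\le1$, so all eigenvalues of $Q_{R+1}$ are at most $n^{-5}+R\le n$. Since $\det Q_1=n^{-5m}$, at most $6m\log_2n\le m\lambda=R/4$ rounds are bad. ∎

The algorithm does not know which rounds are good. The next lemma shows that taking medians suffices.

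**Lemma 12.** *Suppose that a phase starts with $p\le p^*$ and budget $\Delta$, and that the event of Lemma 11 occurs. Then its new price vector $p'$ satisfies $p'\le p^*$ and $\operatorname{gap}(p')\le\Delta/2$.*

*Proof.* A round ends with $\sum_a\pi_a(x)\ge n$ or with
$$n-\mu\le w|W|\le\sum_a\pi_a(x)+m(\mu+w).$$
In both cases, $\sum_a\pi_a(x)\ge n-3m\mu$. In a good round, Lemma 9 gives $\pi(x)\le p^*$, and then (1) gives $\operatorname{gap}(\pi(x))\le4m\mu$.

Fix a post $a$. At most $R/4$ of the values $\pi_a(x^t)$ exceed $p^*_a$, so $p'_a\le p^*_a$. At least $R/4$ good rounds have $\pi_a(x^t)\le p_a'$, so
$$\frac R4\,(p^*_a-p'_a)\le\sum_{t\text{ good}}\big(p_a^*-\pi_a(x^t)\big).$$
Summing over $a$ yields $\operatorname{gap}(p')\le16m\mu=\Gamma w/2\le\Delta/2$. ∎

We can now prove the main result. It uses neither Fact 1 nor a fast flow algorithm.

**Theorem 3.** *In the comparison model with $m\le n$, Algorithm 3 can be implemented in $O(nm^4\log^6n)$ time. It outputs only CP assignments and, on a yes-instance, outputs one with probability at least $1-1/n$.*

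*Proof.* Initially, $p\le p^*$ and $\operatorname{gap}(p)\le\Delta$. By Lemmas 11 and 12, all phases preserve these conditions with probability at least $1-6n^{-5}\ge1-1/n$. Lemma 8 then gives correctness.

For the running time, consider one round. We have $|W|\le2n/w\le4n\Gamma/\Delta$. By (1), the round starts with $\sum_ap_a\ge n-\Delta$, so the prices rise by at most $\Delta$ in total. Hence the levels faced by one agent rise by at most $h(\Delta+m)\le2h\Delta$ in total.

We skip over increments of $x_a$ that change neither $\pi_a(x)$ nor the level of a sampled agent. The level of $v$ changes when $x_a+v$ becomes a multiple of $n$. Thus a sorted copy of $W$ and one cyclic pointer per post give the next relevant increment in constant time.

Keep a search tree of the posts for each sampled agent, the number of sampled agents at each post, and a list of the posts satisfying the loop condition. Each relevant increment then takes $O(\log n)$ time. Sampling takes $O(nR\log n)$ time, and computing $f_t$ takes $O(nm)$ time. A round therefore costs
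$$O(n\Gamma h\log n)=O(nm^3\log^4n).$$
There are $O(m\log^2n)$ rounds.

The final call has $\Delta<\Gamma$. By Lemmas 4 and 5, its auction takes $O(n\Gamma m^2)=O(nm^4\log^3n)$ time. We carry out Construction 1 by inserting the at most $m$ dummies into the same structure and reading off the placement. ∎

## 5 A Lower Bound for Competitive Assignments

We construct a yes-instance that can be destroyed by any one of many disjoint small changes.

**Theorem 4.** *Let $m\ge3$ and $n\ge8$. Every algorithm that decides the existence of a CP assignment with error probability at most $1/3$ needs $\Omega(n\min\{m,n\})$ queries. This holds even without ties, and even if a query may either read a list entry or make a comparison.*

*Proof.* Let $k=\min\{\lfloor(m-1)/2\rfloor,\lfloor n/8\rfloor\}$ and $t=n-4k\ge n/2$. We use posts $a_1,\dots,a_{2k}$ and $b$. Nobody lists the remaining posts.

**Preferences.** Each post $a_j$ has two *loyal* agents with the list $(a_j,1)\succ\dots\succ(a_j,n)$. The other $t$ agents are *flexible* and have the list
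$$(a_1,1)\succ\dots\succ(a_{2k},1)\succ(b,1)\succ\dots\succ(b,n-2k).$$
Unlisted tuples come last, ordered by congestion and then by post. Call this instance $I$. For a flexible agent $v$ and $i\in[k]$, obtain $I_{v,i}$ by replacing the entry $(a_{k+i},1)$ of his list with $(a_i,2)$.

**Correctness.** In $I$, assigning the loyal agents to their posts and the flexible agents to $b$ is CP.

Suppose that $I_{v,i}$ has a CP assignment. By Observation 1, every agent receives a listed tuple. So the loyal agents are at their posts. No flexible agent lists any $a_j$ with congestion three or more, so all flexible agents are at $b$. Then $a_i$ has congestion two, and $v$ prefers $(a_i,2)$ to his own tuple, a contradiction.

Reading a list entry distinguishes $I$ from at most one instance $I_{v,i}$. A comparison distinguishes $I$ from $I_{v,i}$ only if it concerns $v$ and involves $(a_i,2)$ or $(a_{k+i},1)$. Thus every query distinguishes $I$ from at most two of these $tk$ instances.

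For each $I_{v,i}$, the algorithm run on $I$ must make a distinguishing query with probability at least $1/3$. It therefore makes at least $tk/6=\Omega(n\min\{m,n\})$ queries in expectation. ∎
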